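# Worst-Case Limits of Sequence-Level Unsupervised Training in Speech Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

For memoryless emissions and a known language model whose positional unigram matrix $\mathbf P_C$ has full column rank, Yang et al. bounded the classification error mismatch by $N^2K\varepsilon$. Here $N$ is the sequence length, $K=\|\mathbf P_C^+\|_1$, and $\varepsilon$ is the $\ell_1$ distance between the true and modeled speech distributions. We determine how far this theory can be improved under the same conditions. With at least three labels, $N^2$ can be replaced by $N^2/2$, and for even $N$ by nothing smaller. With a fixed number of at least four labels, $|\mathcal X|$ speech units, and $K$ at least 20 times its smallest possible value, a small constant mismatch takes $\Theta(K^2N^3(N+|\mathcal X|))$ utterances in the worst case. Positional unigram matching attains this order, but the sequence-level cross-entropy criterion need not. For large $N$, $|\mathcal X|$ and $K$, we construct three-label examples in which, with order $K^2N^4|\mathcal X|$ utterances, every global minimizer of the cross-entropy has mismatch at least $1/4$ with probability at least $0.99$, while unigram matching succeeds.

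## 1. Introduction & Related Work

In unsupervised automatic speech recognition (ASR), a recognizer is learned from speech and text that are not paired. Wang et al. [2] gave sufficient conditions and sample size guarantees for learning a deterministic mapping from speech units to labels. Positional unigram matching was used as a training loss in [3], and [4] gives a guarantee for exact minimizers of a syllable-level objective. Identifiability under a Markov prior is discussed in [5].

The closest work is that of Yang et al. [1], which builds on classification error bounds for supervised training [6–8]. Under a structure constraint and a rank condition, it bounds the error mismatch of a statistical model by the distance between the marginal distributions of speech. This bound motivates a sequence-level cross-entropy criterion. However, the bound contains a factor $N^2$, and no lower bound accompanies it. The behavior of the criterion on finite data is also left open.

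Sharp bounds are known for recovering the parameters of two-state [9] and Gaussian [10] hidden Markov models. They describe the effect of weak dependence or weak separation, whereas our question concerns the sequence length and the conditioning of a known language model. Maximum likelihood is known to fail with many nuisance parameters [11], and it can choose the wrong mode of a weakly separated mixture [12]. Our last example combines these two effects. From statistics, we use the methods of Le Cam and Assouad [13], bracketing [14], and Chernoff's cone approximation [15].

Under the two conditions of [1], this work:

- finds the optimal constant in the error bound, for even $N$ and at least three labels;
- finds the worst-case rate of the best training method, for a fixed number of at least four labels and $K$ not too close to its minimum;
- shows that, for large $K$, the cross-entropy criterion can require order $\min\{N,|\mathcal X|\}$ times more data than unigram matching.

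## 2. Classification Error Mismatch without Paired Data

Let $c_1^N\in\mathcal C^N$ be a label sequence and $x_1^N\in\mathcal X^N$ an observation sequence, with finite alphabets and $|\mathcal X|>|\mathcal C|$. The language model (LM) $\pi(c_1^N)$ is known. The two conditions of [1] are assumed throughout.

**Structure constraint.** The true and model distributions are
$$pr(c_1^N,x_1^N)=\pi(c_1^N)\prod_n W_{c_n}(x_n),\qquad q(c_1^N,x_1^N)=\pi(c_1^N)\prod_n V_{c_n}(x_n),$$
where $W$ and $V$ are stochastic matrices with rows $W_c$ and $V_c$.

**Rank condition.** The $N\times|\mathcal C|$ matrix $\mathbf P_C$ has full column rank. Its entry $pr_n(c)$ is the probability of label $c$ at position $n$.

Write $p_V$ for the distribution of $x_1^N$ under emissions $V$, and put
$$K=\|\mathbf P_C^+\|_1,\qquad \varepsilon=\|p_W-p_V\|_1 .$$
Here $\mathbf P_C^+=(\mathbf P_C^\top\mathbf P_C)^{-1}\mathbf P_C^\top$, and the matrix norm is the largest absolute column sum.

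The error mismatch of a decision rule $\hat c$ is its excess symbol error rate over the Bayes rule:
$$\overline\Delta=\frac1N\sum_n\sum_{x_1^N}\Big[\max_c pr_n(c,x_1^N)-pr_n\big(\hat c_n(x_1^N),x_1^N\big)\Big],$$
where $pr_n(c,x_1^N)$ is the joint probability of $c_n=c$ and $x_1^N$. We write $\overline\Delta_q$ when $\hat c_n$ maximizes $q_n(c,x_1^N)$, with arbitrary tie-breaking. By [6] and [1, Eq. (1)],
$$\overline\Delta_q\le\overline D_q:=\frac1N\sum_n\sum_{c,\,x_1^N}|pr_n(c,x_1^N)-q_n(c,x_1^N)| .$$

Let $\mathrm{TV}$ denote half the $\ell_1$ distance, and put $\delta_c=\mathrm{TV}(W_c,V_c)$ and $u_c=\frac1N\sum_n pr_n(c)$. We have $\overline D_q\le\|pr-q\|_1$. Coupling the emissions optimally and independently at each position therefore gives
$$\overline\Delta_q\le\overline D_q\le 2\Big[1-\mathbb E_\pi\prod_n(1-\delta_{c_n})\Big]\le 2N\sum_c u_c\delta_c. \tag{1}$$

We also use the standard inequalities $2\,\mathrm{TV}^2\le D_{\rm KL}\le\chi^2$ and $\sum\sqrt{pp'}\le(1-\mathrm{TV}(p,p')^2)^{1/2}$ [13]. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $|\mathcal C|$.

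## 3. The Optimal Error Bound

### 3.1. Upper Bound

Theorem 1 of [1] states that $\overline D_q\le N^2K\varepsilon$. We first sharpen it.

**Theorem 1.** *Let $|\mathcal C|\ge3$ and $t=NK\varepsilon/4$. Then*
$$\overline\Delta_q\le\overline D_q\le\tfrac12N^2K\varepsilon. \tag{2}$$
*If $t\le1/8$, then also*
$$\overline D_q\le2\big[1-(1-t)^N\big]. \tag{3}$$

At $t=1/8$, the right side of (3) is already within $2(7/8)^N$ of the trivial bound 2. Both inequalities follow from one lemma.

**Lemma 1.** *Let $|\mathcal C|\ge3$. Let $f(s)=s$, or let $f(s)=-\ln(1-s)$ and $t\le1/8$. Then $\sum_cu_cf(\delta_c)\le f(t)$.*

**Proof of Lemma 1.** Put $z=1/(NK)$. Row $n$ of $\mathbf P_C(W-V)$ is the difference of the two distributions of $x_n$, so its $\ell_1$ norm is at most $\varepsilon$. We obtain
$$\sum_c\delta_c\le2t,\qquad u_a\delta_a\le\sum_{c\ne a}u_c\delta_c+2tz,\qquad u_a\ge z\qquad(a\in\mathcal C). \tag{4}$$
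The first inequality follows by applying $\mathbf P_C^+$ to each column. The second follows by averaging the rows and using the triangle inequality. The third follows from $1=\|\mathbf P_C^+\mathbf P_C\mathbf e_a\|_1\le KNu_a$. In particular, $K\ge|\mathcal C|/N$ and $z\le1/3$.

If every $\delta_c\le t$, the claim is immediate. Otherwise, $\delta_a=2ty$ for some label $a$ and some $y\in(1/2,1]$. Let $b$ maximize $u_c$ over $c\neq a$, and put $f_1=f(2ty)$ and $f_2=f(2t(1-y))$. Since $f$ is increasing and superadditive, the sum in the lemma is at most $u_af_1+u_bf_2$.

A third label exists, so $u_a+u_b\le1-z$. By (4), $u_ay\le u_b(1-y)+z$, and hence $u_a\le(1-z)(1-y)+z$. Therefore
$$u_af_1+u_bf_2=(u_a+u_b)f_2+u_a(f_1-f_2)\le(1-z)\big[(1-y)f_1+yf_2\big]+z(f_1-f_2).$$
The right side is affine in $z$, so it suffices to check $z=1/3$ and $z=0$.

Write $f(s)=s\varphi(s)$. Either $\varphi\equiv1$, or $\varphi(s)=\sum_{k\ge0}s^k/(k+1)$. In the second case, $1\le\varphi\le6/5$ and $0\le\varphi''\le5$ on $[0,1/4]$. At $z=1/3$, the right side is
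$$\Big(1-\frac{2y}3\Big)f_1+\frac{2y-1}3f_2\le\frac65\cdot2t\Big(2y-\frac43y^2-\frac13\Big)\le t\le f(t),$$
because the quadratic has maximum $5/12$. At $z=0$, with $\xi=2y-1$, it is
$$t(1-\xi^2)\,\frac{\varphi(t+t\xi)+\varphi(t-t\xi)}2\le t(1-\xi^2)(1+\xi^2)\varphi(t)\le f(t).\qquad\square$$

**Proof of Theorem 1.** Inequality (2) follows from (1) and Lemma 1 with $f(s)=s$. For $f(s)=-\ln(1-s)$, Jensen's inequality and Lemma 1 give
$$\mathbb E_\pi\prod_n(1-\delta_{c_n})\ge\exp\Big(-N\sum_cu_cf(\delta_c)\Big)\ge(1-t)^N.$$
Inserting this into (1) proves (3). $\square$

### 3.2. Tightness of the Bound

**Theorem 2.** *Fix $N\ge4$, $3\le|\mathcal C|\le N$ and $|\mathcal X|>|\mathcal C|$, and consider all $(\pi,W,V)$ that satisfy the two conditions.*

*(i) The supremum of $\overline\Delta_q/(K\varepsilon)$ over instances with $\varepsilon>0$ is at least $N\lfloor N/2\rfloor$.*

*(ii) If $N$ is even and $0<\delta<1$, the pair $(t,\overline D_q)$ comes arbitrarily close to $\big(\delta,\,2[1-(1-\delta)^N]\big)$.*

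For even $N$, the constant $N^2/2$ is thus optimal even for the error mismatch itself. Moreover, (3) is the exact upper boundary of the reachable area for $t\le1/8$. The restriction $|\mathcal C|\le N$ is implied by the rank condition.

The main tool is a mixture of label distributions for which exchanging two labels barely changes the observations. Fix labels $a,b,d$, and let $\widetilde W$ denote $W$ with rows $a$ and $b$ exchanged. Suppose that
$$W_b=rW_a+\delta W_d,\qquad r=1-\delta. \tag{5}$$
For $c\in\{a,b\}$, let $\Lambda^c_\theta$ be the distribution of $M$ independent labels, each equal to $c$ with probability $\theta$ and to $d$ otherwise. For an integer $L\ge1$, define
$$\nu^c=\frac1L\sum_{k=0}^{L-1}\Lambda^c_{r^k},\qquad F_k=\big(r^kW_a+(1-r^k)W_d\big)^{\otimes M},\qquad\mu=\frac{1-r^L}{L\delta}.$$

**Lemma 2.** *Under $\nu^c$, each position has label $c$ with probability $\mu$. For $\nu^a$, the observation distribution under $W$ minus that under $\widetilde W$ is $(F_0-F_L)/L$. For $\nu^b$, the sign is reversed.*

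**Proof of Lemma 2.** The first claim is a geometric sum. By (5), $W$ maps $\Lambda^a_{r^k}$ to $F_k$ and $\Lambda^b_{r^k}$ to $F_{k+1}$. Under $\widetilde W$ the two images are exchanged. The sum over $k$ telescopes. $\square$

From now on, let $\mathcal X=\{0,1,\dots,m\}$. Let $U_\alpha$ give probability $1-\alpha$ to unit $0$ and $\alpha/m$ to each other unit.

**Proof of Theorem 2.** Put $M=\lfloor N/2\rfloor$, $W_a=U_0$, $W_b=U_\delta$, and $W_c=U_1$ for all other labels. Then (5) holds. Fix a small $\rho>0$, and let $L$ be the least integer with $r^L\le\rho$. Then
$$\mu\ge\frac{1-\rho}{L\delta}\ge\frac{1-\rho}{1+\ln(1/\rho)}. \tag{6}$$

*The LM.* Let $\mathbf s\in\mathbb R^N$ equal $1$ on the first $M$ positions, $-1$ on the next $M$, and $0$ on a remaining position. Choose positive vectors $\mathbf r_c\perp\mathbf s$ for $c\notin\{b,d\}$ that, together with $\mathbf 1$, are linearly independent. They exist because $\mathbf 1\perp\mathbf s$ and $|\mathcal C|-1\le N-1$. Put $\mathbf r_b=\mathbf r_a$, and scale these vectors so that all their entries together sum to at most one.

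For $0<w\le\rho$, let $\pi=(1-\rho-w)\pi_0+\rho\pi_1+w\pi_2$, where:

- $\pi_0$ is uniform on the two constant sequences $a^N$ and $b^N$;
- $\pi_1$ gives probability $\mathbf r_c(n)$ to the sequence with $c\ne d$ at position $n$ and $d$ elsewhere, and the remaining probability to $d^N$;
- $\pi_2$ uses, with equal probabilities, $\nu^a$ on the first $M$ positions or $\nu^b$ on the next $M$, and puts $d$ elsewhere.

*The value of $K$.* For $\mathbf v=\mathbf e_a-\mathbf e_b$, we have $\mathbf P_C\mathbf v=\frac12w\mu\,\mathbf s$. The space $\mathbf v^\perp$ is spanned by $\mathbf 1$, by $\mathbf e_a+\mathbf e_b$, and by the $\mathbf e_c$ with $c\notin\{a,b,d\}$. Their images are
$$\mathbf 1,\qquad(1-\rho-w)\mathbf 1+2\rho\,\mathbf r_a+\tfrac12w\mu|\mathbf s|,\qquad\rho\,\mathbf r_c,$$
where $|\mathbf s|$ is taken entrywise. These images are orthogonal to $\mathbf s$, and they are linearly independent at $w=0$. For small $w$, the rank condition therefore holds, and
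$$\mathbf P_C^+=\frac{\mathbf v\mathbf s^\top}{w\mu M}+O(1)\qquad(w\to0),$$
uniformly in $\mu\in(0,1]$. Fix $w$, depending on $\rho$ but not on $\delta$, so small that $K\le2(1+\rho)/(w\mu M)$.

*The value of $\varepsilon$.* Both $\pi_0$ and $\pi_1$ are symmetric in $a$ and $b$. By Lemma 2,
$$\|p_W-p_{\widetilde W}\|_1=\frac w{2L}\big\|(F_0-F_L)\otimes U_1^{\otimes M}-U_1^{\otimes M}\otimes(F_0-F_L)\big\|_1\le\frac wL(1+N\rho),$$
since $\|F_L-U_1^{\otimes M}\|_1\le2Mr^L\le N\rho$. With (6), this gives
$$K\|p_W-p_{\widetilde W}\|_1\le\frac{2\gamma_\rho\delta}M,\qquad\gamma_\rho=\frac{(1+\rho)(1+N\rho)}{1-\rho}. \tag{7}$$

*Part (ii).* Take $V=\widetilde W$. Then (4) and (7) give $\delta\le t\le\gamma_\rho\delta$. As $\rho\to0$, we have $\gamma_\rho\to1$, and $\overline D_q$ tends to its value under $\pi_0$, which is $2[1-(1-\delta)^N]$.

*Part (i).* Take $V=(1-\lambda)W+\lambda\widetilde W$ with $1/2<\lambda<1$, so that $V_a=U_{\lambda\delta}$ and $V_b=U_{(1-\lambda)\delta}$. Let $\delta\to0$ with $\rho,w,\lambda$ fixed. Expanding the products of emissions gives
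$$p_V-p_W=\lambda(p_{\widetilde W}-p_W)+O(\delta^2)$$
in $\ell_1$, uniformly in the LM. By (6), $K$ stays bounded. Hence $K\varepsilon\le2\lambda\gamma_\rho\delta/M+O(\delta^2)$.

Sequences from $\pi_1$ and $\pi_2$ contain at least two $d$'s. Thus only $\pi_0$ produces observations with at most one nonzero unit. On $0^N$, the Bayes rule outputs $a^N$ and the model outputs $b^N$. If exactly one unit is nonzero and $\delta<1/N$, the Bayes rule outputs $b^N$ and the model outputs $a^N$. Consequently,
$$\overline\Delta_q\ge\frac{1-2\rho}2\big[1-(1-\delta)^N+N\delta(1-\delta)^{N-1}\big]=(1-2\rho)N\delta-O(\delta^2).$$
The supremum is therefore at least $(1-2\rho)NM/(2\lambda\gamma_\rho)$. Let $\rho\to0$ and $\lambda\to1/2$. $\square$

## 4. Unsupervised Training on Finite Data

### 4.1. Problem Statement

A training method knows $\pi$, receives $S\ge1$ independent sequences from $p_W$, and returns an arbitrary decision rule. Its mismatch is evaluated on a fresh sequence. The best guarantee available for all LMs with $K\le\kappa$ is
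$$\mathcal R(\kappa,S)=\sup_{\pi:\,K\le\kappa}\ \inf_{\text{method}}\ \sup_W\ \mathbb E\,\overline\Delta .$$

We compare two methods, both of which use the model-based decision rule.

- *Cross-entropy training* [1] minimizes $\mathcal L(V)=-\frac1S\sum_s\ln p_V(x_{s,1}^N)$ over all stochastic matrices $V$.
- *Unigram matching* is a least-squares, generative version of the positional unigram loss in [3]. Let $\hat{\mathbf Q}_{n,x}$ be the relative frequency of unit $x$ at position $n$. Each $V_c$ is a probability vector nearest in $\ell_1$ to row $c$ of $\mathbf P_C^+\hat{\mathbf Q}$.

### 4.2. The Optimal Rate over All Training Criteria

**Theorem 3.** *Let $4\le|\mathcal C|\le N$, $|\mathcal X|>|\mathcal C|$ and $\kappa\ge20|\mathcal C|/N$. Then*
$$\mathcal R(\kappa,S)\asymp\min\Big\{1,\ \kappa N^{3/2}\sqrt{\frac{N+|\mathcal X|}S}\Big\}.$$
*Unigram matching attains this order.*

We prove the theorem with two lemmas. The first gives the upper bound.

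**Lemma 3.** *For any number of labels, unigram matching satisfies*
$$\mathbb E\,\overline\Delta_q\le2KN^{3/2}\,\frac{\sqrt{N|\mathcal C|}+\sqrt{|\mathcal X|}}{\sqrt S}.$$

**Proof of Lemma 3.** Let $\hat{\mathbf P}$ contain the positional frequencies of the hidden training labels. Then
$$\mathbf P_C^+\hat{\mathbf Q}-W=\mathbf P_C^+(\hat{\mathbf P}-\mathbf P_C)W+\mathbf P_C^+(\hat{\mathbf Q}-\hat{\mathbf P}W).$$
The entries of $\mathbf P_C^+$ are at most $K$ in absolute value. Each row of $\hat{\mathbf P}-\mathbf P_C$ has expected $\ell_1$ norm at most $\sqrt{|\mathcal C|/S}$. So each row of the first term has expected norm at most $KN\sqrt{|\mathcal C|/S}$.

Given the labels, entry $(c,x)$ of the second term is a sum of independent centered variables. Its unconditional second moment is at most $K^2\sum_npr_n(x)/S$. By Cauchy–Schwarz, each row has expected norm at most $K\sqrt{N|\mathcal X|/S}$.

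Passing to a nearest probability vector at most doubles the distance to $W_c$. The claim follows from (1). $\square$

For the lower bound, put $M=\lfloor N/|\mathcal C|\rfloor$. Fix $w\in(0,1/2]$ and an integer $L\ge2$, and put $\delta=1/L$. The *block LM* consists of the following independent blocks:

- a *message block* of length $M$, equal to $a^M$ or $b^M$ with equal probabilities;
- a *clue block* of length $M$, with distribution
$$w\nu^a+\frac{1-w}4\big(\Lambda^a_1+\Lambda^b_1+\Lambda^a_{r^L}+\Lambda^b_{r^L}\big);$$
- for each $c\notin\{a,b\}$, a constant block of at least $M$ copies of $c$, with these blocks filling the remaining positions.

Only the term $w\nu^a$ breaks the symmetry between $a$ and $b$.

**Lemma 4.** *For $3\le|\mathcal C|\le N$ and emissions satisfying (5), the block LM has the following properties.*

*(a) The rank condition holds, and $2/(wM)\le K\le5/(wM)$.*

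*(b) $\sum(p_W-p_{\widetilde W})^2/p\le16w^2\delta^2$, where $p$ is $p_W$, $p_{\widetilde W}$, or their common value at $w=0$.*

*(c) For every method that uses $S\ge0$ sequences, the expected mismatches under true emissions $W$ and $\widetilde W$ sum to at least*
$$\frac MN\,\mathrm{TV}\big(W_a^{\otimes M},W_b^{\otimes M}\big)\Big(1-w\delta\sqrt{8(S+1)}\Big).$$

**Proof of Lemma 4.** (a) Let $\mathbf B$ be the square matrix containing one row of $\mathbf P_C$ from each block. If $\mathbf B$ is invertible, a column of $\mathbf P_C^+$ belonging to block $i$ equals $\mathbf B^{-1}\mathbf e_i$ divided by the length of that block.

On the labels $a,b,d$, the rows of $\mathbf B$ are
$$(\tfrac12,\tfrac12,0),\qquad(u+w\mu,\ u,\ 1-2u-w\mu),\qquad(0,0,1),$$
where $0\le u\le1/2$ and $\mu=1-(1-1/L)^L\in[1/2,1]$. On the other labels, $\mathbf B$ is the identity. The solution of $\mathbf B\mathbf v=\mathbf y$ has
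$$v_d=y_3,\qquad v_b=2y_1-v_a,\qquad v_a=\frac{y_2-2uy_1-(1-2u-w\mu)y_3}{w\mu}.$$
Every column of $\mathbf B^{-1}$ thus has norm at most $2/(w\mu)+2\le5/w$. The column of the clue block has norm $2/(w\mu)\ge2/w$.

(b) Only the clue block has different observation distributions under $W$ and $\widetilde W$. By Lemma 2, the difference is $w(F_0-F_L)/L$. In all three cases, the distribution of that block is at least $(F_0+F_L)/8$. The claim follows from $\sum(F_0-F_L)^2/(F_0+F_L)\le2$.

(c) Let $\mathbf x$ be the observed message block of the test sequence, and let $Z$ be everything else that the method sees. Then $Z$ is independent of $\mathbf x$ and of the message labels. Put $A=W_a^{\otimes M}$ and $B=W_b^{\otimes M}$.

If $A(\mathbf x)\ne B(\mathbf x)$, the Bayes decisions at a message position differ under $W$ and $\widetilde W$. Any decision therefore loses at least $\frac12|A(\mathbf x)-B(\mathbf x)|$ under one of them. Weight this loss by the smaller of the two probabilities of $Z$, and sum over $\mathbf x$ and $Z$. The result is $\mathrm{TV}(A,B)$ times one minus the TV distance between the two distributions of $Z$. By (b) and Pinsker's inequality, this distance is at most $w\delta\sqrt{8(S+1)}$. All other positions contribute nonnegative mismatch. $\square$

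**Proof of Theorem 3.** The upper bound follows from Lemma 3 and $\overline\Delta\le1$. For the lower bound, put $w=5/(M\kappa)$. Since $M\ge N/(2|\mathcal C|)$, we have $w\le1/2$. We treat the two terms of the rate separately.

*The term $\kappa N^2/\sqrt S$.* Use the block LM with $W_a=U_0$, $W_b=U_\delta$, all other rows equal to $U_1$, and $L=\lceil\max\{2M,8w\sqrt S\}\rceil$. Then $K\le\kappa$. In Lemma 4(c), the last factor is at least $1/2$, and the TV distance is $1-(1-\delta)^M\ge M\delta/2$. Hence
$$\mathcal R\gtrsim M\delta\gtrsim\min\{1,\kappa N^2/\sqrt S\}.$$

*The term $\kappa N^{3/2}\sqrt{|\mathcal X|/S}$.* Take a fourth label $d'$ and use the following blocks:

- $M$ independent uniform labels from $\{a,b\}$, called the key;
- a message, equal to $d^M$ if the key contains an even number of $a$'s and to $(d')^M$ otherwise;
- an independent clue of $M$ independent labels, each equal to $a$ with probability $w$ and to $d$ otherwise;
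- a constant block of length at least $M$ for each label outside $\{a,b,d'\}$.

On $a,b,d,d'$, the rows of $\mathbf B$ are $(\frac12,\frac12,0,0)$, $(0,0,\frac12,\frac12)$, $(w,0,1-w,0)$ and $(0,0,1,0)$. The columns of the inverse have norms $2$, $2$, $2/w$ and $2/w$. Hence $K\le2/(wM)\le\kappa$.

Besides the units $0$ and $1$, select $H=\lfloor|\mathcal X|/2\rfloor-1\ge|\mathcal X|/5$ pairs of units $(i,\pm1)$. For $\omega\in\{\pm1\}^H$, define the emissions as follows.

- Label $a$ emits $0$ with probability $1-\delta$ and each $(i,\omega_i)$ with probability $\delta/H$.
- Label $b$ emits $1$ with probability $1-\delta$ and each $(i,-\omega_i)$ with probability $\delta/H$.
- All other labels emit uniformly on the $2H$ paired units.

Outside the clue, the observation distribution does not depend on $\omega$. Flipping $\omega_i$ changes two probabilities of a clue observation by $w\delta/H$, and both are at least $1/(4H)$. The KL divergence over the training and test sequences is thus at most $8(S+1)Mw^2\delta^2/H$. For
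$$\delta=\min\Big\{\frac1{2M},\ \frac1w\sqrt{\frac H{32SM}}\Big\},$$
it is at most $1/2$, and so is the TV distance.

Consider the event that the observed test key contains exactly one paired unit, and that this unit belongs to pair $i$. It is independent of the clues and has probability $M\delta(1-\delta)^{M-1}/H\ge M\delta/(2H)$. For a fixed observation in this event, flipping $\omega_i$ flips the correct message. Averaged over uniform $\omega$, the conditional error at each message position is therefore at least $1/4$.

These $H$ events are disjoint. The Bayes error on the message is zero, because $W_a$ and $W_b$ have disjoint supports. Hence
$$\mathcal R\ge\frac MN\cdot\frac{M\delta}8\gtrsim\min\{1,\kappa N^{3/2}\sqrt{|\mathcal X|/S}\}.$$
The larger of the two lower bounds has the stated order. $\square$

### 4.3. Suboptimality of the Cross-Entropy Criterion

**Theorem 4.** *(i) For $|\mathcal C|\ge3$, cross-entropy training satisfies*
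$$\mathbb E\,\overline\Delta_q\lesssim KN^2\sqrt{\frac{|\mathcal X|\ln(|\mathcal X|NS)}S}.$$

*(ii) There is an absolute constant $N_0$ with the following property. Let $|\mathcal C|=3$ and $N,|\mathcal X|\ge N_0$, and let $S$ be sufficiently large, depending on $N$ and $|\mathcal X|$. Then there is a true distribution satisfying the two conditions, with*
$$S\asymp K^2N^4|\mathcal X|,$$
*such that with probability at least $0.99$, every global minimizer of $\mathcal L$ has $\overline\Delta_q\ge1/4$. On the same data, unigram matching has $\mathbb E\,\overline\Delta_q\lesssim\min\{N,|\mathcal X|\}^{-1/2}$.*

**Proof of Theorem 4(i).** This is a standard bracketing argument [14]. Round each entry of $V$ up to a multiple of $1/(|\mathcal X|NS)$. There are at most $(|\mathcal X|NS+1)^{|\mathcal X||\mathcal C|}$ possible results. Each defines a function $\bar p\ge p_V$ of total mass $Z\le e^{1/S}$, so $\|\bar p/Z-p_V\|_1\le2/S$.

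If a minimizer has $\varepsilon>\zeta+2/S$, its rounding satisfies
$$\|p_W-\bar p/Z\|_1>\zeta\qquad\text{and}\qquad\prod_s\frac{\bar p(x_{s,1}^N)}{p_W(x_{s,1}^N)}\ge1.$$
Fix a $\bar p$ with the first property. By Markov's inequality, the second has probability at most $(\sum\sqrt{p_W\bar p})^S\le e^{1/2-S\zeta^2/8}$. A union bound and integration over $\zeta$ give $\mathbb E\,\varepsilon\lesssim\sqrt{|\mathcal X|\ln(|\mathcal X|NS)/S}$. Now apply (2). $\square$

**The example for part (ii).** The likelihood will have two competing modes. The true mode has $m=|\mathcal X|-1$ zero emission probabilities, which cannot be lowered to fit sampling noise. The wrong mode has no zeros. This freedom gains order $m$ in log-likelihood and outweighs the evidence in the clue block.

Let $N$ and $m$ be large, and put
$$M=\lfloor N/3\rfloor,\quad L=\lfloor M/20\rfloor,\quad\delta=\frac1L,\quad\eta=\frac2M,\quad\alpha=\frac1M,\quad\beta=\alpha+\delta\Big(\frac12-\alpha\Big).$$
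Then $M\beta\to11$ as $N\to\infty$. Draw a sequence from the block LM, and replace each $a$ independently by $d$ with probability $\eta$. This defines $\pi$. The true emissions are $W_a=U_0$, $W_b=U_\beta$ and $W_d=U_{1/2}$.

Let $\mathbf T$ be the stochastic matrix of the replacement. Emissions $V$ under $\pi$ produce the same observations as emissions $Y=\mathbf TV$ under the block LM, where
$$Y_a=(1-\eta)V_a+\eta V_d,\qquad Y_b=V_b,\qquad Y_d=V_d.$$
We work in the coordinates $Y$. The feasible set consists of the stochastic matrices with $Y_a\ge\eta Y_d$. The true point $Y^*=(U_\alpha,U_\beta,U_{1/2})$ satisfies (5), and the constraints for units $1,\dots,m$ are active there. The exchanged point $\widetilde Y^*$ is an interior point.

The replacement multiplies $\mathbf P_C^+$ on the left by $\mathbf T^{-1}$. Since $\|\mathbf T\|_1=1+\eta$ and $\|\mathbf T^{-1}\|_1=1/(1-\eta)$, Lemma 4(a) gives
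$$K\asymp1/(wM). \tag{8}$$

The observation distribution has the form $p^0(Y)+w\,p^1(Y)$. Both maps are polynomial and independent of $w$, and $p^0(\widetilde Y)=p^0(Y)$. Put $p^*=p^0(Y^*)$, which has full support. Let $\mathcal H$ be the space of zero-sum functions on $\mathcal X^N$, with inner product $\langle f,f'\rangle=\sum ff'/p^*$.

Let $J$ be the derivative of $p^0$ at $Y^*$, acting on matrices $h$ with zero row sums. The feasible directions at $Y^*$ form the cone
$$\Gamma=\{h:\ \ell_x(h)\ge0\text{ for }x=1,\dots,m\},\qquad\ell_x(h)=h_a(x)-\eta h_d(x).$$
Superscripts $\parallel$ and $\perp$ denote the projections onto the image of $J$ and onto its orthogonal complement.

**Lemma 5.** *The equation $p^0(Y)=p^*$ has exactly the stochastic solutions $Y^*$ and $\widetilde Y^*$, and $J$ is injective.*

**Proof of Lemma 5.** The constant block determines $Y_d$. The marginals of one and two message positions determine $Y_a+Y_b$ and $(Y_a-Y_b)^{\otimes2}$. This proves the first claim.

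If $Jh=0$, differentiating these quantities gives $h_d=0$, $h_a+h_b=0$, and
$$(h_a-h_b)\otimes(Y^*_a-Y^*_b)+(Y^*_a-Y^*_b)\otimes(h_a-h_b)=0.$$
Since $Y_a^*\ne Y_b^*$, it follows that $h=0$. $\square$

**Lemma 6.** *Let $G$ be a standard Gaussian vector in $\mathcal H$. There is an absolute constant $\gamma>0$ such that, when $N$ and $m$ exceed an absolute constant,*
$$\Pr\Big[\min_{h\in\Gamma}\|G^\parallel-Jh\|\ge\gamma\sqrt m\Big]\ge0.996.$$

**Proof of Lemma 6.** Since $J$ is injective, there are unique vectors $\psi_x$ in its image with $\langle\psi_x,Jh\rangle=\ell_x(h)$ for all $h$. Put
$$\Psi=\sum_{x=1}^m\psi_x,\qquad\phi_x=\psi_x-\Psi/m,\qquad\sigma=\|\psi_1-\psi_2\|/\sqrt2.$$
Permutations of the nonzero units act isometrically on $\mathcal H$ and permute the $\psi_x$. Hence
$$\langle\phi_x,\phi_y\rangle=\sigma^2(1_{x=y}-1/m). \tag{9}$$

*A lower bound on $\sigma$.* Let $h_a(1)=1$ and $h_a(2)=-1$, with all other entries zero. Under the block LM with $w=0$, the function $Jh/p^*$ is the conditional expectation of $\sum_nh_{c_n}(x_n)/Y^*_{c_n}(x_n)$ given the observations. Given the labels, these summands are independent and centered. Therefore $\|Jh\|^2\le2Nm/\alpha\le8M^2m$. Since $\langle\psi_1-\psi_2,Jh\rangle=2$, we obtain
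$$\sigma\ge\frac1{2M\sqrt m}.$$

*An upper bound on $\|\Psi\|$.* For arbitrary $h$, put $\bar h_c=\sum_{x\ge1}h_c(x)$. Every statistic $f$ satisfies
$$\Big|\sum f\,Jh\Big|\le(\mathbb E_{p^*}f^2)^{1/2}\,\|Jh\|.$$
The indicator that one fixed unit of the constant block is nonzero gives $|\bar h_d|\le\|Jh\|$.

Let $R$ count the nonzero units in the message block. It is a mixture of binomials with means at most 12, so its fourth moment is bounded by an absolute constant. Taking $f=R$ and $f=R(R-1)$ gives
$$M|\bar h_a+\bar h_b|\lesssim\|Jh\|,\qquad M(M-1)\,|\alpha\bar h_a+\beta\bar h_b|\lesssim\|Jh\|.$$
Since $M\alpha=1$ and $10\le M\beta\le12$, these two bounds imply $|\bar h_a|\lesssim\|Jh\|/M$. Thus $|\langle\Psi,Jh\rangle|=|\bar h_a-\eta\bar h_d|\lesssim\|Jh\|/M$ for all $h$, and so
$$\|\Psi\|\lesssim1/M\lesssim\sigma\sqrt m. \tag{10}$$

*The distance to the cone.* Let $I=\{x:\langle\phi_x,G\rangle<0\}$ and
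$$\psi_I=\sum_{x\in I}\psi_x=\sum_{x\in I}\phi_x+\frac{|I|}m\Psi.$$
By (9) and (10), $\|\psi_I\|\lesssim\sigma\sqrt m$.

By (9), the variables $\langle\phi_x,G\rangle/\sigma$ are distributed as $m$ independent standard normals minus their mean. The average of their negative parts tends in probability to $1/\sqrt{2\pi}>1/3$. By (10), $\langle\Psi,G\rangle/(\sigma m)$ has variance $O(1/m)$. For large $m$, we therefore have $\langle\psi_I,G\rangle\le-\sigma m/3$ with probability at least $0.996$.

Every $h\in\Gamma$ satisfies $\langle\psi_I,Jh\rangle\ge0$. On the event above,
$$\|Jh-G^\parallel\|\ge\frac{\langle\psi_I,Jh-G\rangle}{\|\psi_I\|}\gtrsim\sqrt m.\qquad\square$$

**Proof of Theorem 4(ii).** Fix large $N$ and $m$. Put $\tau=\gamma L\sqrt m/8$ and $w=\tau/\sqrt S$, and let $S\to\infty$. By (8),
$$S=\tau^2/w^2\asymp K^2N^4|\mathcal X|.$$
Lemma 3 now gives the claim about unigram matching.

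*The Gaussian comparison.* Put $g=\tau\big(p^1(\widetilde Y^*)-p^1(Y^*)\big)$. By Lemma 4(b), $\|g\|\le4\tau\delta=\gamma\sqrt m/2$. The variable $\langle G,g^\perp\rangle$ is centered Gaussian with variance at most $\gamma^2m/4$. For large $m$, it follows that $\|G^\perp-g^\perp\|^2<\|G^\perp\|^2+\gamma^2m$ with probability at least $0.996$. Together with Lemma 6, this shows that
$$\min_h\|G-g-Jh\|^2<\min_{h\in\Gamma}\|G-Jh\|^2 \tag{11}$$
with probability at least $0.992$.

*The location of the minimizers.* Write $p(Y)=p^0(Y)+wp^1(Y)$, and let $\hat p$ be the empirical distribution of the training sequences. Minimizing $\mathcal L$ is equivalent to minimizing
$$\Phi_S(Y)=2S\,D_{\rm KL}\big(\hat p\,\|\,p(Y)\big).$$
Since $p(Y^*)\to p^*$, the central limit theorem for bounded triangular arrays shows that $\sqrt S(\hat p-p(Y^*))$ converges in distribution to $G$. By Skorokhod's representation, we may assume almost sure convergence. Fix an outcome for which this convergence and (11) hold.

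For $h_S\to h$ and $Y_S=Y^*+h_S/\sqrt S$, a second-order expansion of the KL divergence gives
$$\Phi_S(Y_S)\to\|G-Jh\|^2,\qquad\Phi_S(\widetilde Y_S)\to\|G-g-Jh\|^2. \tag{12}$$

Let $\hat Y_S$ be any global minimizers. Since $\Phi_S(\hat Y_S)\le\Phi_S(Y^*)=O(1)$, Pinsker's inequality and $w=O(S^{-1/2})$ give $p^0(\hat Y_S)-p^*=O(S^{-1/2})$. By compactness and Lemma 5, the only possible limit points of $\hat Y_S$ are $Y^*$ and $\widetilde Y^*$.

Suppose that a subsequence tends to $Y^*$. Since $J$ is injective, $\sqrt S(\hat Y_S-Y^*)$ is bounded along it, and a further subsequence converges to a point of $\Gamma$. By (12), the limiting value of $\Phi_S$ is then at least the right side of (11). However, $\widetilde Y^*$ is an interior point, so $\widetilde Y_S$ is eventually feasible for every fixed $h$. Such points attain the left side of (11) in the limit, which contradicts minimality. Hence all global minimizers converge to $\widetilde Y^*$.

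*The error mismatch.* Put $W^\circ=\mathbf T^{-1}\widetilde Y^*$. The trained emissions converge to $W^\circ$. By (1), their decision rule would have mismatch $o(1)$ if $W^\circ$ were the true emission matrix.

Apply Lemma 4(c) to this fixed rule, with no training sequences and with emissions $Y^*$ and $\widetilde Y^*$. Passing from the block LM to $\pi$ leaves the observations unchanged and alters each label with probability at most $\eta$. It therefore changes each of the two mismatches by at most $2\eta$. Under the true emissions $W$, we obtain
$$\overline\Delta_q\ge\frac MN\,\mathrm{TV}\big(U_\alpha^{\otimes M},U_\beta^{\otimes M}\big)-4\eta-o(1).$$

As $N$ grows, the numbers of nonzero units under these two product distributions tend to Poisson variables with means 1 and 11. These are at most 4 with probabilities above $0.99$ and below $0.02$, respectively. Also, $M/N\to1/3$ and $\eta\to0$. For $N\ge N_0$, the right side is therefore at least $0.3-o(1)$.

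Thus, almost surely on the event (11), every minimizer has $\overline\Delta_q\ge1/4$ for all large $S$. By Fatou's lemma, the probability of this conclusion is eventually at least $0.99$. $\square$

## 5. Discussions

### 5.1. Necessity of the Factor $N^4$ in the KL Bound

The cross-entropy criterion is motivated in [1] by the inequality $\overline\Delta_q^{\,2}\le2N^4K^2D_{\rm KL}(p_W\|p_V)$. For $|\mathcal C|\ge3$, Theorem 1 lowers the factor 2 to $1/2$.

The order $N^4K^2$ cannot be lowered. Take the block LM with $L=2M$, $W_a=U_0$, $W_b=U_\delta$, $W_d=U_1$ and $V=\widetilde W$. The model-based rule is the Bayes rule for $\widetilde W$, so Lemma 4(c) with $S=0$ gives $\overline\Delta_q\gtrsim1$. Parts (a) and (b) give $K^2D_{\rm KL}\le100/M^4$. This holds for every $w\le1/2$, and so it includes well-conditioned LMs with $K\asymp1/N$.

### 5.2. Scope of the Constructions

All lower bounds concern the worst case. The examples use long-range label dependencies and labels with equal or nearly equal emissions, and they make no prediction about natural speech. They show that better guarantees require assumptions beyond the two conditions.

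The exact constant in Theorem 2 is approached as $K\to\infty$. For odd $N\ge5$, we only locate the optimal constant between $N(N-1)/2$ and $N^2/2$. Theorem 3 is non-asymptotic and covers every $\kappa$ from 20 times the minimum $|\mathcal C|/N$ upward. Theorem 4(ii) is asymptotic: $K$ grows with $S$, and we do not quantify how large $S$ must be. It concerns the unregularized criterion over all emission tables and does not rule out regularized variants.

## 6. Conclusion

Under the structure constraint and the rank condition, the quadratic dependence on the sequence length in the unsupervised error bound is unavoidable. For even $N$ and at least three labels, the optimal factor is $N^2/2$. For a fixed number of at least four labels and $\kappa\ge20|\mathcal C|/N$, no training method improves the worst-case rate of positional unigram matching by more than a constant factor. For large $K$, sequence-level cross-entropy training can need order $\min\{N,|\mathcal X|\}$ times more data, even with an exact LM and global optimization.
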